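# Ordinary Wasserstein Metrics and Empirical Estimates in Multistage Problems with Independent Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability of multistage stochastic programs is usually measured by the nested distance, because ordinary Wasserstein metrics ignore the flow of information. Even for independent stages, the ratio of the two can grow as a power of the horizon. We show that this loss is not present in the optimal values. Let the stages be independent with finite first moments, the decision sets fixed and compact, and the cost Lipschitz in the data with respect to an $\mathcal L_p$ norm. Then the optimal value is Lipschitz with respect to the ordinary Wasserstein metric of every order $q>1$, with a constant independent of the horizon. For $q=1$ this is false for every $p>1$. It is true, with an absolute constant, if the norm is replaced by any concave modulus of the $\mathcal L_1$ distance. As an application we determine the minimax error of optimal values and policies for scalar data with tail index $r>1$, jointly in the horizon $s$ and the sample size $N\ge s\log^5(es)$.

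**Keywords:** Multistage stochastic programming, stability, Wasserstein metric, nested distance, empirical estimates, convergence rate, heavy tails.

**JEL classification:** C44
**AMS classification:** 90C15

## 1. Introduction

Economic decisions are often taken in stages, each after a new random factor has been observed. The distribution of these factors has to be estimated, and its tails are frequently heavy. Houda and Kaňková [13] proposed to bound the resulting error of the optimal value by ordinary Wasserstein distances, and to reduce these to one-dimensional marginals. They left aside multistage problems with autoregressive data, as well as distributions with infinite variance. We investigate how far ordinary Wasserstein metrics can be used in these cases.

Let $(Z_i,\rho_i)$, $i=1,\dots,s$, be separable metric spaces with standard Borel $\sigma$-algebras. Let $X_0,\dots,X_s$ be decision sets and $g(x,z)$ a cost function on $\prod X_i\times\prod Z_i$. A policy $\pi$ consists of Borel maps $x_i=\pi_i(z_1,\dots,z_i)$. For a probability measure $P$ the problem is

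$$\text{to find}\quad \varphi(P)=\inf_\pi \mathbb E_P\,g(\pi(\xi),\xi).\tag{1}$$

One-stage problems are those in which $X_1,\dots,X_s$ are singletons. Put

$$d_p(z,y)=\big\|(\rho_i(z_i,y_i))_{i\le s}\big\|_p,\qquad W_{p,q}(P,Q)=\inf\big(\mathbb E\,d_p(\xi,\zeta)^q\big)^{1/q}.$$

The infimum is taken over all couplings of $\xi\sim P$ and $\zeta\sim Q$, including those that anticipate the future.

Our main result concerns product measures $P,Q$ with finite first moments, compact decision sets, and continuous costs that are 1-Lipschitz in $z$ with respect to $d_p$. For them,

$$|\varphi(P)-\varphi(Q)|\le C\Big(\frac q{q-1}\Big)^{1-1/p}W_{p,q}(P,Q),\qquad 1\le p\le\infty,\quad 1<q<\infty,\tag{2}$$

where $C$ is an absolute constant. The new range is $q<p$. It includes the Euclidean norm with the orders $q<2$ available under infinite variance, and the maximum norm with every finite order $q>1$. In this range the nested distance cannot give (2).

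We also show that the condition $q>1$ cannot be dropped when $p>1$, and we identify a large family of metrics for which it can. For that family the proof passes through the marginals. It therefore yields the relationship between tails, horizon and convergence rate.

## 2. Historical Survey

For general processes, closeness in an ordinary Wasserstein metric does not imply closeness of multistage optimal values. This led to the filtration distance [12] and to the nested distance [19]. The latter admits only bicausal couplings, in which each new pair of observations has the correct conditional marginals given the joint past. We need the following special case.

**Theorem 1** ([19]). *Let $g(x,\cdot)$ be 1-Lipschitz with respect to $d_p$ for every $x$. If $\xi\sim P$ and $\zeta\sim Q$ have finite first moments and the pairs $(\xi_i,\zeta_i)$, $i\le s$, are independent, then $|\varphi(P)-\varphi(Q)|\le\mathbb E\,d_p(\xi,\zeta)$.*

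For compact decision sets and continuous $g$ this follows by backward induction in the recursion (3) below. It gives (2) for $q\ge p$, since $W_{p,p}^p$ is additive over products. Causal transport from product measures with additive transport costs is studied in [2] and [3]. For dependent processes with regular transition kernels, [4] bounds the nested distance by a power of the Wasserstein distance, with constants depending on the horizon.

Next we recall results on empirical estimates. In dimension one, the following rate is obtained in [13].

**Theorem 2** ([13], Proposition 16). *Let $F$ be an absolutely continuous distribution function with a finite moment of order $r>2$, and let $F^N$ be determined by an independent sample. If $0<\beta<1/2-1/r$, then $N^\beta\int|F^N-F|\,\mathrm dz\to0$ in probability.*

**Remarks.**

1. Under the tail bound $t^{-r}$ the rate improves to $N^{-1/2}$ for $r>2$, and it is $N^{1/r-1}$ for $1<r<2$; see [5], [9]. Adding up the stages gives the error $sN^{-1/2}$ for $r>2$. Errors are also added stage by stage in recent work such as [15].
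2. The passage from marginals to the joint empirical measure in [13] is not valid in general (Section 7). It is valid for the product of the empirical marginals, which is the estimate used here.
3. For bounded costs and finitely supported marginals this product estimate was analysed in [10]; see also [16]. The total variation distance of product measures is compared with its marginal values in [14].

## 3. Some Definitions and Auxiliary Assertions

We write $Pf=\int f\,\mathrm dP$. A *modulus* is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. We introduce the following assumptions.

- **A.1** The sets $X_i$ are nonempty compact metric spaces and $g$ is continuous.
- **A.2** $P=\bigotimes P_i$ and $Q=\bigotimes Q_i$ have finite first moments, and $|g(x,z)-g(x,y)|\le d_p(z,y)$.
- **A.3** $P=\bigotimes P_i$ and $Q=\bigotimes Q_i$ integrate $\omega(d_1(\cdot,z^0))$ for some $z^0$, and $|g(x,z)-g(x,y)|\le\omega(d_1(z,y))$.

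Assumption A.2 implies A.3 with $\omega(t)=t$. Throughout this section A.1 and A.3 hold.

For a history $h_i=(x_0,z_1,\dots,x_{i-1},z_i)$ define

$$V_s(h_s)=\min_{x_s}g,\qquad V_{i-1}(h_{i-1})=\min_{x_{i-1}}\int V_i(h_{i-1},x_{i-1},z)\,P_i(\mathrm dz).\tag{3}$$

These functions are continuous, and $V_0=\varphi(P)$. Borel choices of minimizers at all histories define a *$P$-optimal policy* $\pi$.

Along this policy put $v_i(z)=V_i(h_{i-1},x_{i-1},z)$. This is a function on $Z_i$, determined by $\xi_1,\dots,\xi_{i-1}$, with modulus $\omega$. Since $V_{i-1}=P_iv_i$, telescoping gives

$$\mathbb E_Q\,g(\pi(\xi),\xi)-\varphi(P)=\mathbb E_Q\sum_i(Q_i-P_i)v_i.\tag{4}$$

Let $P_i^u=(1-u)P_i+uQ_i$ and $P^u=\bigotimes P_i^u$. For functions constructed from $P^u$, a bar denotes averaging over the past, so that $\bar v_i(z)=\mathbb E_{P^u}v_i(z)$.

**Lemma 3.** *The function $\Phi(u)=\varphi(P^u)$ is Lipschitz on $[0,1]$, and $\Phi'(u)=\sum_i(Q_i-P_i)\bar v_i$ for almost every $u$.*

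*Proof.* Apply (4) to the $P^u$-optimal policy evaluated under $P^{u'}$:
$$\Phi(u')-\Phi(u)\le(u'-u)\,\mathbb E_{P^{u'}}\sum_i(Q_i-P_i)v_i.$$
The sum is bounded in absolute value by $\sum_i\iint\omega(\rho_i)\,\mathrm dP_i\,\mathrm dQ_i$, so $\Phi$ is Lipschitz. The expectation is a polynomial in $u'$. At a point of differentiability, let $u'\to u$ from both sides. ∎

The next assertion is our main tool. It compares (1) with a problem in which observations may be altered for a fee. Penalized recursions of this kind are used in robust control [11]. Summing the variances of value functions along a policy is a known device for Markov decision processes [1].

**Lemma 4.** *Let $c_i\ge0$ be continuous with $c_i(z,z)=0$, and suppose that*
$$g(x,z)\le g(x,y)+M+\sum_ic_i(z_i,y_i)\qquad\text{for all }x,z,y.$$
*Then there are functions $0\le b_i\le a_i\le M$ on $Z_i$, determined by $\xi_1,\dots,\xi_{i-1}$, such that*

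$$v_i(z)-v_i(y)\le a_i(z)-b_i(y)+c_i(z,y),\qquad \mathbb E_P\sum_iP_i(a_i-b_i)\le M.\tag{5}$$

*For $\psi=a$ and for $\psi=b$,*

$$\mathbb E_Q\sum_i\operatorname{Var}_{Q_i}\psi_i\le M^2+2M\,\mathbb E_Q\sum_i|(Q_i-P_i)a_i|.\tag{6}$$

*If $c_i=L\rho_i$, then $v_i-a_i$ is $L$-Lipschitz.*

*Proof.* Put $U_s=V_s$ and
$$\tilde U_i(h_{i-1},x,z)=\inf_y\,[U_i(h_{i-1},x,y)+c_i(z,y)],\qquad U_{i-1}(h_{i-1})=\inf_x\int\tilde U_i(h_{i-1},x,z)\,P_i(\mathrm dz).$$
These functions are upper semicontinuous, and $\tilde U_i\le U_i\le V_i$.

Let $h_i,h_i'$ have the same decisions, and observations $z,y$ respectively. We claim that
$$V_i(h_i)\le U_i(h_i')+M+\sum_{j\le i}c_j(z_j,y_j).$$
For $i=s$ this is the hypothesis. To pass from $i$ to $i-1$, minimize over $y_i$, integrate over $z_i$, and minimize over $x_{i-1}$. The first of these steps, with equal pasts, also gives $V_i\le\tilde U_i+M$.

Along the $P$-optimal policy define $a_i=V_i-\tilde U_i$ and $b_i=V_i-U_i$ as functions of the last observation. The bounds on $a_i,b_i$, the first inequality in (5) and the Lipschitz assertion follow from the definitions.

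Let $B_0=V_0-U_0$ and $B_i=b_i(\xi_i)$; all lie in $[0,M]$. We have $V_{i-1}=P_iv_i$ and $U_{i-1}\le P_i(v_i-a_i)$, hence $P_ia_i\le B_{i-1}$. Thus $\mathbb E_PP_i(a_i-b_i)\le\mathbb E_P(B_{i-1}-B_i)$, and summation completes (5). Finally,
$$\begin{aligned}\operatorname{Var}_{Q_i}\psi_i&\le Q_i(M-b_i)^2-(M-Q_ia_i)^2\\&\le Q_i(M-b_i)^2-(M-B_{i-1})^2+2M|(Q_i-P_i)a_i|.\end{aligned}$$
The first two terms telescope under $\mathbb E_Q$, which proves (6). ∎

**Remark.** Take both measures equal to $P^u$. Then (5) holds for $\bar v_i,\bar a_i,\bar b_i$, and convexity of the variance gives

$$\sum_i\operatorname{Var}_{P_i^u}\bar a_i\le M^2,\qquad\sum_i\operatorname{Var}_{P_i^u}\bar b_i\le M^2.\tag{7}$$

## 4. Stability – Analysis

In this section $C$ denotes absolute constants.

### 4.1. Orders Greater than One

For a random variable $R\ge0$ with decreasing rearrangement $R^*$, introduce the Lorentz norm
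$$\|R\|_*=\int_0^1R^*(t)\log^{1-1/p}(e/t)\,\mathrm dt.$$
The $L_{q'}$ norm of $\log(e/t)$ is at most $2q'$, where $q'=q/(q-1)$. Hölder's inequality therefore gives

$$\mathbb ER\le\|R\|_*\le2(q')^{1-1/p}(\mathbb ER^q)^{1/q}.\tag{8}$$

**Proposition 5.** *Let A.1 and A.2 be fulfilled with $1\le p\le\infty$. For every coupling $(\xi,\zeta)$ of $P$ and $Q$,*
$$|\varphi(P)-\varphi(Q)|\le C\,\|d_p(\xi,\zeta)\|_*.$$

*Proof.* Put $R=d_p(\xi,\zeta)$ and $H^2(\alpha,\beta)=\int(\sqrt{\mathrm d\alpha}-\sqrt{\mathrm d\beta})^2$.

*Step 1. We may assume that $\sum_iH^2(P_i,Q_i)\le16$.*

We use conditioning and relative entropy, in the spirit of Marton [17]. Let $\tau$ be a median of $R$, so that $\tau\le2\mathbb ER$. Conditionally on $\{R\le\tau\}$, let $\alpha_i,\beta_i$ be the laws of $\xi_i,\zeta_i$, and let $K_i$ be the kernel giving $\zeta_i$ from $\xi_i$.

The conditional laws of $\xi$ and $\zeta$ have densities at most 2 with respect to $P$ and $Q$. Relative entropy dominates $H^2$ and is superadditive with respect to a product measure. Hence
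$$\sum_iH^2(\alpha_i,P_i)\le1,\qquad\sum_iH^2(\beta_i,Q_i)\le1.$$

Let $G_i=\{\mathrm d\alpha_i/\mathrm dP_i\ge1/4\}$. Then $\alpha_i(G_i^c)\le P_i(G_i^c)/4\le H^2(\alpha_i,P_i)$. Let the kernel $K_i'$ equal $K_i$ on $G_i$ and fix all other points, and put $P_i'=P_iK_i'$. Kernels do not increase $H$, and $\beta_i=\alpha_iK_i$. Therefore
$$H(P_i',Q_i)\le H(P_i,\alpha_i)+\sqrt{2\alpha_i(G_i^c)}+H(\beta_i,Q_i),$$
which gives $\sum_iH^2(P_i',Q_i)\le16$.

Given $(\xi,\zeta)$, draw the variables $\xi_i'\sim K_i'(\xi_i,\cdot)$ independently, and put $R'=d_p(\xi,\xi')$. The pairs $(\xi_i,\xi_i')$ are independent, and $\rho_i(\xi_i,\xi_i')\le\tau$. For finite $p$ we also have $\sum_i\mathbb E\rho_i(\xi_i,\xi_i')^p\le4\tau^p$, whence $\mathbb E(R')^{2p}\le20\tau^{2p}$. By (8), $\|R'\|_*\le C\tau$ for all $p$.

With $P'=\bigotimes P_i'$, Theorem 1 gives $|\varphi(P)-\varphi(P')|\le C\tau$. Moreover $\|d_p(\xi',\zeta)\|_*\le C\|R\|_*$. So it suffices to treat $P'$ and $Q$.

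*Step 2. A bound on $\Phi'(u)$.*

By Lemma 3, $\Phi'(u)=\mathbb ES$, where $S=\sum_i[\bar v_i(\zeta_i)-\bar v_i(\xi_i)]$. After enlarging the probability space, partition it into events $E_k$, $k\ge1$, of probability $2^{-k}$, such that $R\le\tau_k:=R^*(2^{-k})$ on $E_k$.

If $\tau_k=0$, then $S=0$ on $E_k$. Otherwise apply Lemma 4 under $P^u$ with
$$M=\tau_kk^{-1/p},\qquad c_i=M^{1-p}\rho_i^p\quad(p<\infty),\qquad c_i=(\rho_i-M)_+\quad(p=\infty).$$
This is allowed because $d_p\le M+\sum c_i$. On $E_k$ we have $\sum c_i(\zeta_i,\xi_i)\le kM$. So (5) gives, on $E_k$,
$$S\le M\Big(\sum_if_i(\zeta_i)+\sum_if_i'(\xi_i)+1+k\Big),\qquad f_i=\frac{\bar a_i-P_i^u\bar a_i}M,\quad f_i'=\frac{P_i^u\bar b_i-\bar b_i}M.$$

Here $|f_i|\le1$ and $P_i^uf_i=0$, and $\sum P_i^uf_i^2\le1$ by (7). By convexity, $H_i:=H(Q_i,P_i^u)\le H(P_i,Q_i)$. The elementary inequalities
$$Q_if_i^2\le2P_i^uf_i^2+2H_i^2,\qquad|Q_if_i|\le H_i\,(2Q_if_i^2+2P_i^uf_i^2)^{1/2}$$
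show that $\sum_i(|Q_if_i|+Q_if_i^2)\le C$.

Independence and the bound $e^f\le1+f+f^2$ now give $\mathbb E\exp\sum f_i(\zeta_i)\le C$. By Jensen's inequality,
$$\mathbb E\Big[\sum_if_i(\zeta_i)\,\Big|\,E_k\Big]\le\log(C2^k).$$
The same holds for $\sum f_i'(\xi_i)$. Consequently,
$$\Phi'(u)\le C\sum_k2^{-k}k^{1-1/p}\tau_k\le C\|R\|_*.$$
Integrate over $u$, and then exchange the roles of the two measures. ∎

### 4.2. Order One: a Counterexample

**Proposition 6.** *Let $1<p\le\infty$. Under A.1 and A.2 the ratio $|\varphi(P)-\varphi(Q)|/W_{p,1}(P,Q)$ has no bound independent of $s$. This remains true for $Z_i=\mathbb R$, compactly supported densities, and at most two decisions per stage.*

*Proof.* Let $m\ge2$ and $s=mn$. Index the stages by $(k,i)$, $k\le n$, $i\le m$, and put $\lambda_k=m^{-k}$. The observations are $\lambda_k\sigma_{ki}\theta_{ki}$, with all factors independent. The $\theta_{ki}$ are uniform on $[1/m,1+1/m]$. The signs $\sigma_{ki}$ have mean $0$ under $P$ and mean $\varepsilon/\lambda_k$ under $Q$.

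*The multistage problem.* After observing $z_{ki}$ we choose $x_{ki}\in\{-1,1\}$. The cost is
$$g(x,z)=\frac cm\sum_{k,i}\lambda_kx_{ki}+\max_{k,i}(-x_{ki}z_{ki})_+,\qquad c=\frac1{32}.$$
It is 1-Lipschitz for the maximum norm, hence for $d_p$. We claim that the policy $x=\sigma$ is optimal under both measures.

A deviation at $(k,i)$ saves at most $2c\lambda_k/m\le2c|z_{ki}|$. It makes the second term, the penalty, at least $|z_{ki}|$. Let $Y$ be the final penalty of a policy. For $j\in\mathbb Z$, let $T_j$ be the first stage at which the running penalty exceeds $2^j$, and put $d=2^{j+1}$.

Consider the deviations after which the running penalty lies in $(2^j,d]$. They occur at or after $T_j$ and have $|z_{ki}|\le d$. Such a deviation at $T_j$ saves at most $2cd$. Since $T_j$ is a stopping time, the later ones have conditional expected saving at most
$$2c\sum_k\lambda_k\Pr\{\lambda_k\theta\le d\}\le2c\Big(\sum_{\lambda_k\le d}\lambda_k+\sum_{d<\lambda_k\le md}d\Big)\le6cd.$$
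The total expected saving is therefore at most $16c\sum_j2^j\Pr\{Y>2^j\}\le\mathbb EY$. This proves the claim, and

$$\varphi(Q)-\varphi(P)=cn\varepsilon.\tag{9}$$

*The Wasserstein distance.* Let $f$ be 1-Lipschitz on $(\mathbb R^s,d_p)$, and put $\Sigma_k=\sum_i\sigma_{ki}$. For fixed $m,n$, uniformly in $f$,
$$(Q-P)f=\varepsilon\sum_k\lambda_k^{-1}\mathbb E_P[f\Sigma_k]+O(\varepsilon^2).$$

Fix all blocks except the $k$th. Then $f/\lambda_k$ is a 1-Lipschitz function $f_k$ of $(\sigma_{ki}\theta_{ki})_{i\le m}$. This vector is uniform on a union of $2^m$ cubes, whose innermost corners are the points $\sigma/m$.

On each cube, the mean of $f_k$ over a small enough corner subcube is within $m^{-2}$ of $f_k(\sigma/m)$. The Poincaré inequality compares this mean with the mean over the whole cube. Thus, with $p'$ conjugate to $p$,
$$\mathbb E[f_k\Sigma_k]\le\mathbb E[f_k(\sigma/m)\Sigma_k]+m^{-1}+C(m)\,\mathbb E\|\nabla f_k\|_{p'}.$$

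Put $\tau=m^{1/(2p)}$. Changing $h$ signs changes $f_k(\sigma/m)$ by at most $(2\tau/m)(1+h/\sqrt m)$. By infimal convolution, this function is within $2\tau/m$ of a function that changes by at most $2\tau m^{-3/2}$ per sign. By the Efron–Stein inequality its standard deviation is at most $4\tau/m$. Hence $\mathbb E[f_k(\sigma/m)\Sigma_k]\le4\tau/\sqrt m$.

The vectors $\nabla f_k$ are the blocks of $\nabla f$, so $\sum_k\|\nabla f_k\|_{p'}\le n^{1/p}$. Kantorovich duality gives
$$\limsup_{\varepsilon\downarrow0}W_{p,1}(P,Q)/\varepsilon\le5n\,m^{1/(2p)-1/2}+C(m)\,n^{1/p}.$$
Compare this with (9), choosing first $m$ and then $n$ large. ∎

### 4.3. Order One: Concave Moduli of the $\mathcal L_1$ Distance

Let $W_\omega(P,Q)$ be the supremum of $(Q-P)f$ over all $f$ with $|f(z)-f(y)|\le\omega(d_1(z,y))$. This is the ordinary Wasserstein metric of order one for the metric $\omega(d_1)$. Define
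$$k(\lambda)=\sup\Big\{\sum_i(Q_i-P_i)\psi_i:\ \psi_i\text{ is 1-Lipschitz},\ \operatorname{osc}\psi_i\le\lambda,\ \sum_i\operatorname{Var}_{P_i^{1/2}}\psi_i\le\lambda^2\Big\},$$
and $\kappa(\lambda)=\min\{\lambda,k(\lambda)\}$. Both functions are concave and nondecreasing, and they involve only the marginals. Put
$$\langle\omega,\kappa\rangle=\int_0^\infty\omega'(\lambda)\kappa'(\lambda)\,\mathrm d\lambda=\int_0^\infty\omega\big(\operatorname{Leb}\{\kappa'>t\}\big)\,\mathrm dt.$$
On concave nondecreasing functions vanishing at zero, this pairing is symmetric and monotone in each argument. Also $\langle\min(\cdot,\lambda),\kappa\rangle=\kappa(\lambda)$.

**Proposition 7.** *Under A.1 and A.3, $|\varphi(P)-\varphi(Q)|\le C\langle\omega,\kappa\rangle$.*

*Proof.* Round the decisions to finite nets and truncate $g$. By dominated convergence we may thus assume that the $X_i$ are finite and $\omega$ is bounded.

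Let $\lambda_*=\sup\{\lambda\ge0:k(\lambda)\ge\lambda\}$. Then $\omega(\lambda_*)\le\langle\omega,\kappa\rangle$. If $\lambda_*=\infty$, the trivial bound $\sup\omega$ suffices. Otherwise fix $\lambda_0>\lambda_*$.

We discretize $\omega$ as in interpolation theory [6]. Put $M_j=\omega(\lambda_j)$ and $L_j=M_j/\lambda_j$. Let $\lambda_{j+1}$ be the least $\lambda$ with $\omega(\lambda)\ge2M_j$ and $\omega(\lambda)/\lambda\le L_j/2$. The construction stops at some $J$ with $\sup\omega\le2M_J$. Set $M_{J+1}=2M_J$ and $L_{J+1}=0$.

For all $j\le J+1$ we have $\omega(t)\le M_j+L_jt$. For each $j\le J$, either $M_{j+1}=2M_j$ or $L_j=2L_{j+1}$. Summing two geometric series, we obtain

$$\sum_{j\le J}\min(L_jt,M_{j+1})\le4\sum_{j\le J}\min(L_jt,M_j)\le16\,\omega(t).\tag{10}$$

Replace $g$ by $\inf_y[g(x,y)+L_0d_1(z,y)]$. This lowers the cost by at most $M_0$ and makes it $L_0$-Lipschitz. For $1\le j\le J+1$, Lemma 4 applies to the new cost under $P^u$, with $M=2M_j$ and $c_i=L_j\rho_i$. Denote the resulting functions by $a_i^j$, and put $a_i^0=0$.

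Each $\bar v_i-\bar a_i^j$ is $L_j$-Lipschitz, and the last one is constant. So, up to a constant,
$$\bar v_i=\sum_{j\le J}\psi_i^j,\qquad\psi_i^j=\bar a_i^{j+1}-\bar a_i^j.$$
The function $\psi_i^j$ is $2L_j$-Lipschitz and has oscillation at most $4M_{j+1}$. Let $\vartheta=\min(u,1-u)$. Since $P_i^{1/2}\le P_i^u/\vartheta$, (7) gives $\sum_i\operatorname{Var}_{P_i^{1/2}}\psi_i^j\le16M_{j+1}^2/\vartheta$.

We have $M_{j+1}/L_j>\lambda_*$, so $k=\kappa$ at this point. Lemma 3 and (10) yield
$$|\Phi'(u)|\le4\vartheta^{-1/2}\sum_{j\le J}L_j\,\kappa(M_{j+1}/L_j)\le64\,\vartheta^{-1/2}\langle\omega,\kappa\rangle.$$
Integrate over $u$ and let $\lambda_0\downarrow\lambda_*$. ∎

**Proposition 8.** *For $P,Q$ as in A.3, $\langle\omega,\kappa\rangle\le96\,W_\omega(P,Q)$.*

*Proof.* Fix $\lambda$ with $K=k(\lambda)/\lambda>0$. Call $(\psi_j)$ admissible if $(\lambda\psi_j)$ satisfies the constraints defining $k(\lambda)$. Admissibility is preserved when each $\psi_j$ is composed with a contraction, in particular with a change of sign.

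Choose an admissible family with $P_j^{1/2}\psi_j=0$ and $\sum(Q_j-P_j)\psi_j\ge K/2$. Put
$$a=\frac1{12\max(1,K)},\qquad\alpha_j=Q_je^{\mathrm ia\psi_j},\qquad\beta_j=P_je^{\mathrm ia\psi_j}.$$
Both $|\alpha_j-1|$ and $|\beta_j-1|$ are at most $\frac a2|(Q_j-P_j)\psi_j|+a^2P_j^{1/2}\psi_j^2$. These bounds sum to at most $1/12$. Telescoping gives
$$\prod\alpha_j-\prod\beta_j=\sum_j(\alpha_j-\beta_j)\gamma_j,\qquad|\gamma_j|\le1,\quad|\gamma_j-1|\le\tfrac1{12}.$$

The map $t\mapsto e^{\mathrm iat}-\mathrm iat$ is $a^2$-Lipschitz on $[-1,1]$. Treating its real and imaginary parts separately, we get
$$\sum_j|\alpha_j-\beta_j-\mathrm ia(Q_j-P_j)\psi_j|\le2a^2K.$$
Hence
$$(Q-P)\sin\Big(a\sum\psi_j\Big)\ge\frac{aK}2-\frac{aK}{12}-2a^2K\ge\frac{\min(1,K)}{48}.$$

So $f_\lambda=\frac\lambda2\sin(a\sum\psi_j)$ has modulus $\min(\cdot,\lambda)$ and satisfies $(Q-P)f_\lambda\ge\kappa(\lambda)/96$. Finally, $\omega$ is an increasing limit of finite positive combinations of the functions $\min(\cdot,\lambda)$. Take the same combinations of the $f_\lambda$. ∎

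## 5. Convergence Rate – Analysis

Now let $Z_i=\mathbb R$, $1<p\le\infty$ and $1<r<\infty$. Constants may depend on $p$ and $r$. We add the following assumption.

- **A.4** $F=\bigotimes F_i$, and $F_i\{|z|>t\}\le t^{-r}$ for all $t>0$. The data are $N\ge s\log^5(es)$ independent observations from $F$.

Let $\hat F^N=\bigotimes F_i^N$ be the product of the empirical marginals. Let $\hat\pi$ be the $\hat F^N$-optimal policy from (3), which is defined also at histories outside the sample. Define

$$e(s,N)=\begin{cases}s^{\frac12+\frac1{2p}}N^{-1/2},&r>2p,\\ (s\log es)^{\frac12+\frac1{2p}}N^{-1/2},&r=2p,\\ s^{\frac12+\frac1r}N^{-1/2},&2<r<2p,\\ s\log(eN/s)\,N^{-1/2},&r=2,\\ s\,N^{\frac1r-1},&1<r<2.\end{cases}$$

### 5.1. Upper Bounds

**Proposition 9.** *Under A.4 there is a random variable $D$ with $\mathbb ED\le Ce(s,N)$ and the following property. Almost surely, for every problem satisfying A.1 whose cost is 1-Lipschitz in $z$ for the $\mathcal L_p$ norm,*
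$$|\varphi(\hat F^N)-\varphi(F)|\le D,\qquad\mathbb E_F\,g(\hat\pi(\xi),\xi)-\varphi(F)\le D.$$

*Proof.* The case $p=\infty$ follows from any finite $p>\max(1,r/2)$, so let $p<\infty$. We use dyadic shells as in [7], [9].

*A tree of sets.* Let $T_j=[-2^j,2^j)$, $S_0=T_0$, and $S_j=T_j\setminus T_{j-1}$. For $j\ge1$ split $T_j$ into $S_j$ and $T_{j-1}$. Split each $S_j$ by sign, and halve the resulting intervals repeatedly.

The layer $(j,0)$ is $\{T_j\}$ for $j\ge1$. For $k\ge1$ the layer $(j,k)$ consists of the nodes $k-1$ levels below $S_j$. Each layer $(j,k)$ has at most $2^k$ nodes $I$, of diameters $\delta_I\le2^{j-k+2}$.

For $z\ne y$ put $\rho(z,y)=\delta_I^p$, where $I$ is the smallest node containing both points. This is an ultrametric dominating $|z-y|^p$, and it generates the usual Borel sets. So A.3 holds with $\rho_i=\rho$ and $\omega(t)=t^{1/p}$.

For a node $I$ with children $I',I''$ of positive $F_i$-measure, put
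$$h_{iI}=1_{I'}-\frac{F_i(I')}{F_i(I)}1_I,\qquad\sigma_{iI}^2=F_ih_{iI}^2,\qquad Z_{iI}=F_i^Nh_{iI}.$$
Other nodes are omitted. Then $\mathbb EZ_{iI}^2=\sigma_{iI}^2/N$ and $\mathbb E|Z_{iI}|\le2\sigma_{iI}^2$. Over one layer, $\sum_I\sigma_{iI}^2\le F_i(S_j)\le C2^{-jr}$.

Let $\psi_{iI}$ be the difference of the conditional $F_i$-means of $\psi_i$ on $I'$ and $I''$. Telescope conditional means along the nodes containing each sample point, and use the orthogonality of the $h_{iI}$. Almost surely, for all $\rho$-continuous integrable $\psi_i$,

$$|(F_i^N-F_i)\psi_i|\le\sum_I|\psi_{iI}Z_{iI}|,\qquad\sum_I\psi_{iI}^2\sigma_{iI}^2\le\operatorname{Var}_{F_i}\psi_i.\tag{11}$$

Choose finitely many disjoint finite sets $\mathcal A$ of nodes, called blocks, and numbers $\tau_{\mathcal A}>0$ with $\tau_{\mathcal A}^{2p}\ge\sum_i\sum_{I\in\mathcal A}\delta_I^{2p}\sigma_{iI}^2$. Let $\sum'$ run over all $i$ and all nodes outside the blocks. Put
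$$Y_{\mathcal A}^2=\sum_i\sum_{I\in\mathcal A}\frac{Z_{iI}^2}{\sigma_{iI}^2},\qquad\Lambda=\sum_{\mathcal A}\tau_{\mathcal A}Y_{\mathcal A}+{\sum}'\delta_I|Z_{iI}|,\qquad\Theta=\sum_{\mathcal A}\sqrt{\tau_{\mathcal A}}\,Y_{\mathcal A}.$$

*Optimal values.* For the pair $\hat F^N,F$, relation (11) and the Cauchy–Schwarz inequality give
$$\kappa(\lambda)\le\sqrt2\sum_{\mathcal A}Y_{\mathcal A}\min(\lambda,\tau_{\mathcal A}^p)+{\sum}'|Z_{iI}|\min(\lambda,\delta_I^p).$$
By Proposition 7, $|\varphi(\hat F^N)-\varphi(F)|\le C\Lambda$.

*Policies.* Fix the sample. For $\tau>0$ apply Lemma 4 with $P=\hat F^N$, $Q=F$, $M=\tau$ and $c_i=\tau^{1-p}\rho$, obtaining $a^\tau$. On a node $I$ the oscillation of $v_i$ is at most $\delta_I$. That of $a_i^\tau$ is at most $\min(\tau,\delta_I+\tau^{1-p}\delta_I^p)\le2\delta_I$.

Let $\Gamma<\infty$ be the supremum of $\mathbb E_F\sum_i|(F_i^N-F_i)\psi_i|$ over $\psi=v$ and $\psi=a^\tau$, $\tau>0$. Define the seminorm
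$$\|\psi\|_{\mathcal A}^2=\mathbb E_F\sum_i\sum_{I\in\mathcal A}\psi_{iI}^2\sigma_{iI}^2.$$
Lemma 4 and (11) give
$$\|v-a^\tau\|_{\mathcal A}\le\tau^{1-p}\tau_{\mathcal A}^p,\qquad\|a^\tau\|_{\mathcal A}\le\tau+\sqrt{2\tau\Gamma}.$$

For $v$, use both bounds at $\tau=\tau_{\mathcal A}$. For $a^\tau$, use the second bound if $\tau\le\tau_{\mathcal A}$, and otherwise compare with $v$ by the first. In every case $\|\psi\|_{\mathcal A}\le3\tau_{\mathcal A}+\sqrt{2\tau_{\mathcal A}\Gamma}$.

By (11), $\Gamma\le3\Lambda+\sqrt{2\Gamma}\,\Theta$, so $\Gamma\le6\Lambda+2\Theta^2$. By (4), the true expected cost of $\hat\pi$ is at most $\varphi(\hat F^N)+\Gamma$. We can therefore take $D=C(\Lambda+\Theta^2)$.

*Choice of blocks.* Let $J=\lceil r^{-1}\log_2s\rceil$ and $K=2J+2\lceil\log_2s\rceil$.

If $r\ne2p$, take each layer with $j\le J$, $k\le K$ as a block. Then we may use
$$\tau_{jk}=C2^{j-k}(s2^{-jr})^{1/(2p)},\qquad\mathbb EY_{jk}^2\le s2^k/N.$$
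With $\tau_*=s^{1/\min(r,2p)}$, geometric summation and Minkowski's inequality give
$$\mathbb E\sum\tau_{\mathcal A}Y_{\mathcal A}\le C\tau_*\sqrt{s/N},\qquad\mathbb E\Theta^2\le C(K+1)^2\tau_*\,s/N.$$

If $r=2p$, merge these layers into one block for each $k$. The same estimates then hold with $s$ replaced by $s(J+1)$, also in $\tau_*$. In both cases they are at most $Ce(s,N)$, because $N\ge s\log^5(es)$.

The remaining layers satisfy
$$\mathbb E{\sum}'\delta_I|Z_{iI}|\le Cs\,2^{J-K/2}N^{-1/2}+Cs\sum_{j>J}2^j\min\big(2^{-jr},2^{-jr/2}N^{-1/2}\big).$$
The first term is at most $CN^{-1/2}$. Up to a constant, the second is at most $s^{1/2+1/r}N^{-1/2}$ for $r>2$, $s\log(eN/s)N^{-1/2}$ for $r=2$, and $sN^{1/r-1}$ for $r<2$. ∎

### 5.2. Lower Bounds

We compare two mixtures of hypotheses by Le Cam's method [20]. A related use of random mixtures for Wasserstein distances appears in [18].

**Proposition 10.** *Let $N\ge s\log^5(es)$. There is a one-stage problem, with finitely many decisions and a cost 1-Lipschitz for the $\mathcal L_p$ norm, with the following property. Every estimate of $\varphi(F)$ has expected absolute error at least $c\,e(s,N)$ for some $F$ satisfying A.4, where $c=c(p,r)>0$. The same holds for the excess cost of every decision rule.*

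*Proof.* Put $q_j=2^{-jr-1}$ and $J(t)=\lceil r^{-1}\log_2t\rceil$. In the five cases defining $e(s,N)$, let $\mathcal J$ be respectively
$$\{0\},\quad\{0,\dots,J(s)\},\quad\{J(s)\},\quad\{J(s),\dots,J(N)\},\quad\{J(N)\}.$$
Let $m=s|\mathcal J|$ and $\varepsilon_j=c_0(Nq_j)^{-1/2}$. Take $c_0\le1/32$ so small that $\varepsilon_j\le1$ on $\mathcal J$.

For $\sigma\in\{-1,1\}^m$, let $F_i^\sigma$ give mass $q_j(1\pm\varepsilon_j\sigma_{ij})/2$ to $\pm2^j$, $j\in\mathcal J$, and the remaining mass to zero. The tail bound in A.4 holds.

*Test functions.* If $r<2p$, split $\mathcal J$ into singleton groups $G=\{j\}$, with $\tau_G=2^j$ and $w_j=\eta$. If $r\ge2p$, use the single group $G=\mathcal J$, with $\tau_G=m^{1/(2p)}$ and $w_j=\eta(mq_j)^{-1/2}$. Here $\eta$ is a small constant. For $x\in\{-1,1\}^m$ put
$$f_x=\sum_G\tau_G\sin\Psi_G,\qquad\Psi_G(z)=\sum_i\sum_{j\in G}x_{ij}w_j\big(1_{\{z_i=2^j\}}-1_{\{z_i=-2^j\}}\big).$$

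On the common support of the $F^\sigma$, the function $f_x$ is 8-Lipschitz.

- If $r<2p$, let $2^j$ be the largest absolute value among the coordinates at which $z,y$ differ. Then $\|z-y\|_\infty\ge2^{j-1}$, whereas $|f_x(z)-f_x(y)|\le2^{j+2}$.
- If $r\ge2p$, then $w_j\le(2^j/\tau_G)^p$. So the difference is at most $2\tau_G\min\{1,(2\|z-y\|_p/\tau_G)^p\}\le4\|z-y\|_p$.

Extend $f_x$ to $\mathbb R^s$ with the same Lipschitz constant.

We have $F^\sigma e^{\mathrm i\Psi_G}=\prod_i(\alpha+\mathrm i\beta_i)$, where
$$\alpha=1-\sum_{j\in G}q_j(1-\cos w_j),\qquad\beta_i=\sum_{j\in G}q_j\varepsilon_j\sigma_{ij}x_{ij}\sin w_j.$$
The quantities $s(1-\alpha)$, $\sum|\beta_i|$ and $\max w_j$ are $O(\eta)$. Telescoping the product against its conjugate gives $F^\sigma\sin\Psi_G=\sum_i\beta_i(1+O(\eta))$.

The number $a=\tau_Gq_j\varepsilon_jw_j$ does not depend on $j\in\mathcal J$, and $am\ge c\,e(s,N)$ in each of the five cases. For small fixed $\eta$ we obtain

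$$|F^\sigma f_x-a\,\sigma\cdot x|\le am/10.\tag{12}$$

*Two close mixtures.* Draw a list $\mathcal C$ of $n=\lfloor e^{m/32}\rfloor$ independent uniform sign vectors. By Hoeffding's inequality, with probability at least $3/4$ any two different entries satisfy $|x\cdot x'|\le m/2$.

The likelihood ratio of the sample under $F^\sigma$, relative to the law with all $\varepsilon_j=0$, has second moment at most $e^{c_0^2m}$. Consider the mixtures of the sample laws over $\mathcal C$ and over $-\mathcal C$. Their densities are averages of $n$ independent terms with a common mean. Their expected total variation distance is therefore at most
$$\big((e^{c_0^2m}-1)/n\big)^{1/2}\le8c_0\le1/4.$$
Fix a list with the stated correlations for which this distance is at most $1/2$.

Let the decisions be the vectors $x\in\mathcal C$, with costs $-f_x/8$, and one safe decision with constant cost $-3am/32$. By (12), if $\sigma\in\mathcal C$, some vector beats the safe decision by at least $3am/160$. If $\sigma\in-\mathcal C$, the safe decision beats every vector by at least this amount.

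The optimal values in the two cases are separated by the same gap. Every test between the mixtures has average error probability at least $1/4$, and both assertions follow. ∎

## 6. Main Results

The first theorem identifies exactly the orders for which the ordinary Wasserstein metric gives stability uniformly in the horizon.

**Theorem 11.** *Let A.1 and A.2 be fulfilled, $1\le p\le\infty$ and $1<q<\infty$. Then, with an absolute constant $C$,*
$$|\varphi(P)-\varphi(Q)|\le C\Big(\frac q{q-1}\Big)^{1-1/p}W_{p,q}(P,Q).$$
*For $q=1$, a bound with a constant independent of $s$ holds if and only if $p=1$.*

*Proof.* The inequality follows from Proposition 5 and (8). The last assertion follows from Theorem 1 and Proposition 6. ∎

The next theorem covers, for instance, Hölder costs and bounded Lipschitz costs with respect to the $\mathcal L_1$ norm. For them, adapting decisions to the data increases the worst-case sensitivity by at most an absolute factor.

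**Theorem 12.** *Let $\omega$ be a modulus and $P,Q$ be as in A.3. Then*
$$W_\omega(P,Q)\le\sup|\varphi(P)-\varphi(Q)|\le C\,W_\omega(P,Q).$$
*The supremum is taken over all problems satisfying A.1 and A.3, and $C$ is an absolute constant.*

*Proof.* The first inequality is obtained from costs that do not depend on $x$. The second follows from Propositions 7 and 8. ∎

**Theorem 13.** *Let A.4 be fulfilled, $1<p\le\infty$ and $1<r<\infty$. Consider all problems satisfying A.1 whose costs are 1-Lipschitz in $z$ for the $\mathcal L_p$ norm. Then*

1. *the expected error of $\varphi(\hat F^N)$ and the expected excess cost of $\hat\pi$ are at most $C(p,r)\,e(s,N)$, even with the supremum over problems taken inside the (outer) expectation;*
2. *no estimate and no decision rule achieves a smaller order uniformly over these problems and distributions.*

*Proof.* The assertions follow from Propositions 9 and 10. ∎

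**Remarks.**

1. For the Euclidean norm and a fixed accuracy, the required sample size grows as $s^{3/2}$ if $r>4$, as $s^{1+2/r}$ if $2<r<4$, and as $s^{r/(r-1)}$ if $1<r<2$. Adding up the marginal errors requires the order $s^2$ for every $r>2$. Thus moments between the second and the fourth do not change the exponent of $N$, but they do change that of the horizon.
2. Let $y_i=Ay_{i-1}+\xi_i$ be a scalar autoregression with independent innovations, fixed $y_0$ and known $|A|<1$. The sequences $y$ and $\xi$ carry the same information, and
$$(1-|A|)\|y-y'\|_p\le\|\xi-\xi'\|_p\le(1+|A|)\|y-y'\|_p.$$
Hence Theorem 11 holds for the laws of two such sequences with the same $A$ and $y_0$, with the extra factor $(1+|A|)/(1-|A|)$. The upper bounds of Theorem 13 hold for costs 1-Lipschitz in $y$, with the extra factor $1/(1-|A|)$.

## 7. Examples

**The nested distance does not give Theorem 11.** Let $s\ge4$, and let $P_i$ and $Q_i$ be Bernoulli laws with parameters $1/2$ and $1/2+1/s$. Under a bicausal coupling, each stage differs with conditional probability at least $1/s$. The nested distance of any order is therefore at least $1-1/e$.

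The two sums of coordinates have total variation distance $O(s^{-1/2})$. Their likelihood ratio is monotone, so they have an ordered maximal coupling. Given the sums, choose nested uniform sets of ones. The resulting Hamming distance has mean 1 and is nonzero with probability $O(s^{-1/2})$. Hölder's inequality gives
$$W_{p,q}(P,Q)\le Cs^{-(1/q-1/p)/2},\qquad q<p.$$

**The product estimate cannot be replaced by the joint empirical measure $F^N$.** Let $F$ be uniform on $[0,1]^s$. Take as decisions the functions $f$ on the cube that are 1-Lipschitz for the $\mathcal L_1$ norm and vanish at the origin. Extend them to $\mathbb R^s$ by projection onto the cube, and put $g(f,z)=f(z)-Ff$. This compact family is a continuous image of the Cantor set, so the decision set can be placed in $\mathbb R$.

Then $\varphi(F)=0$, whereas $\varphi(F^N)=-W_{1,1}(F^N,F)\le-c(s)N^{-1/s}$; see [8]. All assumptions of [13, Theorem 18] are satisfied, but its conclusion fails for $s\ge3$. The cause is [13, Proposition 5], which needs an additional assumption, such as a common copula of the two measures.

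## 8. Conclusion

For multistage Lipschitz problems with independent stages, ordinary Wasserstein metrics of every order greater than one control the optimal value uniformly in the horizon. At order one this holds for concave moduli of the $\mathcal L_1$ distance and fails for every other $\mathcal L_p$ norm. Under A.4, the product of empirical marginals gives values and policies of minimax order, including the case of infinite variance.

We do not claim that the growth of the constant in Theorem 11 as $q\downarrow1$ is optimal. Constraints that depend on the data are covered only when they can be represented by Lipschitz penalties. Autoregressions with estimated coefficients are not treated.
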